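\documentclass{svproc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}

\begin{document}
\mainmatter
\title{A scalar recurrence for the cycle with a ``short'' period in the relay model of a single neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A scalar recurrence for the cycle with a ``short'' period}
\institute{}
\maketitle

\begin{abstract}
In logarithmic variables, the relay Hutchinson model of a neuron is a delay equation whose solutions have slopes $1$ and $-a$. M.\,M.~Preobrazhenskaia and I.\,E.~Preobrazhenskii studied initial functions that vanish at the initial moment and have the signs $-,+,-$ on the delay interval, separated by two zeros. They showed that one position of these zeros gives an unstable cycle with period less than the delay, and that every other position leads to the known slow cycle in finite time. We give a short self-contained proof for all $a>0$. If such a solution never reaches the slow cycle, its interspike intervals are bounded and satisfy an expanding scalar recurrence, so they are constant. Instability follows without linearization.

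\keywords{neuron model, Hutchinson equation, relay nonlinearity, time delay, periodic solution}
\end{abstract}

\section{Introduction}

The generalized Hutchinson equation \cite{KMR} and its relay version \cite{GP} describe the normalized membrane potential $u(t)>0$ of an isolated neuron. The relay version is $\dot u=\lambda F(u(t-1))u$, where $F(u)=1$ for $u\le1$, $F(u)=-a$ for $u>1$, and $a,\lambda>0$. For $x=\lambda^{-1}\ln u$ it reads
\begin{equation}\label{eq}
\dot x=R(x(t-1)),\qquad
R(x)\stackrel{\rm def}{=}\begin{cases}1,&x\le0,\\-a,&x>0.\end{cases}
\end{equation}
Put
\[
t_0\stackrel{\rm def}{=}\frac{a+1}{a},\qquad T_0\stackrel{\rm def}{=}(a+1)t_0\ge4 .
\]
Equation (\ref{eq}) has the slow cycle \cite{KMR}
\begin{equation}\label{x0}
x_0(t)\stackrel{\rm def}{=}\begin{cases}
t,&t\in[0,1],\\
-a(t-t_0),&t\in[1,t_0+1],\\
t-T_0,&t\in[t_0+1,T_0],
\end{cases}\qquad x_0(t+T_0)\equiv x_0(t).
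\end{equation}
Indeed, within one period $x_0$ is positive exactly on $(0,t_0)$ and has slope $-a$ exactly on $(1,t_0+1)$. We say that a solution $x$ \emph{settles} if there is $\tilde t\ge0$ such that $x(t)=x_0(t-\tilde t)$ for all $t\ge\tilde t$.

Preobrazhenskaia and Preobrazhenskii \cite{PP} considered initial functions that vanish at $0$ and have the signs $-,+,-$, separated by two zeros. They proved that the solution settles except for one position of the zeros, which gives an unstable cycle with period less than $1$. Their proof introduces a planar return map and a double inequality under which it applies. It then computes all iterates of the map, substitutes them into the inequality, distinguishes four cases modulo $4$, and passes to the limit. Instability is obtained separately from a monodromy operator.

There is also earlier work in control theory. For solutions with isolated zeros, the scaling $w=2x/(a+1)$ turns (\ref{eq}) into $\dot w=-\operatorname{sign}w(t-1)+g(w)$ with $g\equiv(1-a)/(1+a)$. For equations of this form, Fridman, Fridman and Shustin \cite{FFS93,FFS02} developed a theory of oscillations of every finite frequency, which gives eventual periodicity and the instability of rapid oscillations. See also \cite{ABS}, and \cite{AB,NS} for initial functions with infinitely many zeros.

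Our aim is to prove the two theorems of \cite{PP} directly, using none of the results just quoted. Only the simplification is claimed as new. The idea of counting zeros on a delay interval is classical \cite{MP,FFS93}. The first step (\ref{step}) below is taken from \cite{PP}, and the recurrence (\ref{rec}) is equivalent to one component of formula (23) there. We observe that this recurrence takes one line to derive if a spike is described by its duration, and that it finishes the proof on its own. The double inequality is replaced by a count of zeros, which also covers its cases of equality.

The paper is arranged as follows. Section~\ref{s1} shows that a solution settles once it has at most one zero on a delay interval. Section~\ref{s2} proves the main result (Theorem~\ref{th1}) and extends the classification to all continuous initial functions with at most two zeros on $[-1,0)$. Section~\ref{s3} deduces the instability (Theorem~\ref{th2}).

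\section{Solutions of equation (\ref{eq}) whose initial function has at most one zero}\label{s1}

The solution with initial function $\varphi\in C[-1,0]$ is the continuous extension $x$ of $\varphi$ to $[-1,\infty)$ that satisfies
\[
x(t)=x(s)+\int_{s-1}^{t-1}R(x(r))\,dr,\qquad t\ge s\ge0 .
\]
It exists and is unique by the method of steps. The formula shows that $x$ is determined on $[s,\infty)$ by the value $x(s)$ and the sign of $x$ on $(s-1,s)$, where finitely many points may be ignored.

\begin{proposition}\label{pr}
If $\varphi\in C[-1,0]$ has at most one zero on $(-1,0]$, then the solution $x$ settles.
\end{proposition}

\begin{proof}
Just after $0$ the solution is affine with nonzero slope. It cannot keep one sign on $(0,\infty)$, since for $t>1$ it would then move towards zero at constant speed. Hence it has a first positive zero $z$, and it has at most one zero on $(-1,z)$.

For $t$ just before $z$, the sign of $\dot x(t)$ is opposite to that of $x(t)$. By (\ref{eq}) it is also opposite to that of $x(t-1)$. So $x$ has the same sign just before $z-1$ as just before $z$. To take the other sign in between, it would need two zeros on $(-1,z)$. Thus $x$ has one sign on $(z-1,z)$, apart from at most one point.

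If this sign is negative, $x$ has the same determining data at time $z$ as $x_0$ has at time $0$, and we take $\tilde t=z$. If it is positive, $x$ has the same data at time $z$ as $x_0$ has at time $t_0$, and we take $\tilde t=z+T_0-t_0$. \qed
\end{proof}

Since (\ref{eq}) is autonomous, a solution that does not settle has at least two zeros on every interval $(s-1,s]$ with $s\ge0$.

\section{Solutions of equation (\ref{eq}) whose initial function has two zeros}\label{s2}

For $0<\tau<\theta\le1$, let $S(\theta,\tau)$ be the set of functions $\varphi\in C[-1,0]$ that vanish at $-\theta$, $-\tau$ and $0$, are positive on $(-\theta,-\tau)$, and are negative at all other points. Here $\theta$ is the interval between the onsets of two successive spikes, and $p=\theta-\tau$ is the duration of the first of them. All functions in $S(\theta,\tau)$ give the same solution for $t\ge0$.

The following is Theorem~1 of \cite{PP}, with the misprints in its statement corrected and with $\theta=1$ also allowed.

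\begin{theorem}\label{th1}
Let $a>0$ and
\[
\tilde\theta=\frac{(a+1)^2}{a^2+3a+1},\qquad \tilde\tau=\frac{a(a+1)}{a^2+3a+1}.
\]
Let $x$ be the solution of equation (\ref{eq}) with an initial function from $S(\theta,\tau)$. If $(\theta,\tau)\ne(\tilde\theta,\tilde\tau)$, then $x$ settles. If $(\theta,\tau)=(\tilde\theta,\tilde\tau)$, then for $t\ge0$ it equals
\begin{equation}\label{y0}
y_0(t)\stackrel{\rm def}{=}\begin{cases}
t,&t\in[0,1-\tilde\theta],\\
-a(t-(1-\tilde\theta)t_0),&t\in[1-\tilde\theta,1-\tilde\tau],\\
t-\tilde\theta,&t\in[1-\tilde\tau,\tilde\theta],
\end{cases}\qquad y_0(t+\tilde\theta)\equiv y_0(t).
\end{equation}
\end{theorem}

\begin{proof}
On $[0,1]$ the solution has the successive slopes $1,-a,1$, so
\begin{equation}\label{step}
x(t)=\begin{cases}
t,&t\in[0,1-\theta],\\
-a(t-p_1),&t\in[1-\theta,1-\tau],\\
t-\theta_1,&t\in[1-\tau,1],
\end{cases}
\end{equation}
where, by continuity and with $p=\theta-\tau$,
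\begin{equation}\label{map}
p_1=t_0(1-\theta),\qquad \theta_1=(a+1)p .
\end{equation}
If $x$ has two zeros on $(0,1]$, they can only be $p_1$ and $\theta_1$, with $p_1<1-\tau<\theta_1$. In that case $\theta_1-1>-\tau$, so $x$ is negative on $[\theta_1-1,0)$, positive on $(0,p_1)$ and negative on $(p_1,\theta_1)$. That is,
\begin{equation}\label{ret}
x(\theta_1+\cdot)\big|_{[-1,0]}\in S(\theta_1,\theta_1-p_1),
\end{equation}
and we are in the initial situation again, with $(\theta_1,p_1)$ in place of $(\theta,p)$.

Suppose that $x$ does not settle. By Proposition~\ref{pr} the two zeros are always present, so this step repeats forever. It produces pairs $(\theta_n,p_n)$ with $\theta_0=\theta$ and $0<\theta_n\le1$. By (\ref{map}),
\[
\theta_{n+2}=(a+1)p_{n+1}=T_0(1-\theta_n).
\]
Since $\tilde\theta=T_0/(T_0+1)$, this says that
\begin{equation}\label{rec}
\theta_{n+2}-\tilde\theta=-T_0(\theta_n-\tilde\theta),\qquad n\ge0 .
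\end{equation}
The sequence is bounded and $T_0>1$, so $\theta_0=\theta_1=\tilde\theta$. Therefore $\theta=\tilde\theta$ and $\tau=\theta-\theta_1/(a+1)=\tilde\tau$.

Conversely, let $(\theta,\tau)=(\tilde\theta,\tilde\tau)$. Then (\ref{map}) gives $(\theta_1,p_1)=(\theta,p)$. Multiplied by $a^2+3a+1$, the numbers $1-\theta$, $p_1$, $1-\tau$, $\theta_1$ become
\[
a<a+1<2a+1<(a+1)^2 .
\]
Hence $p_1$ and $\theta_1$ are zeros of (\ref{step}), and (\ref{ret}) returns us to the same set $S(\tilde\theta,\tilde\tau)$ at time $\tilde\theta$. So $x$ is $\tilde\theta$-periodic for $t\ge0$, and (\ref{step}) gives (\ref{y0}). \qed
\end{proof}

The other initial functions with at most two zeros reduce to this case.

\begin{corollary}\label{cor}
If $\varphi\in C[-1,0]$ has at most two zeros on $[-1,0)$, then from some time on the solution coincides with a shift of $x_0$ or of $y_0$.
\end{corollary}

\begin{proof}
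Suppose that $x$ does not settle. Moving the time origin to its first nonnegative zero preserves the hypothesis, so assume $\varphi(0)=0$. By Proposition~\ref{pr}, $x$ has at least three zeros on $[0,1]$, so its slope changes at least twice on $(0,1)$. Thus $\varphi$ or $-\varphi$ belongs to some $S(\theta,\tau)$. In the second case the slopes are $-a,1,-a$, the first positive zero $z$ lies in $(1-\theta,1-\tau)$, and $x(z+\cdot)|_{[-1,0]}\in S(z+\tau,z)$. In both cases Theorem~\ref{th1} applies. \qed
\end{proof}

\section{Instability of the cycle with a ``short'' period}\label{s3}

Since $1-\tilde\theta<\tilde\tau$, the restriction of $y_0$ to $[-1,0]$ belongs to $S(\tilde\theta,\tilde\tau)$.

\begin{theorem}\label{th2}
Every $\varphi\in S(\tilde\theta,\tilde\tau)$ is a uniform limit of initial functions whose solutions settle. In particular, the solution $y_0$ of equation (\ref{eq}) is unstable, both orbitally and in the sense of Lyapunov.
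\end{theorem}

\begin{proof}
Let $h$ be an increasing homeomorphism of $[-1,0]$ that moves the point $-\tilde\theta$ and is the identity outside a small interval around it. Then $\varphi\circ h\in S(\theta,\tilde\tau)$ with $\theta\ne\tilde\theta$, and $\varphi\circ h\to\varphi$ uniformly as the interval shrinks. By Theorem~\ref{th1} the solution with initial function $\varphi\circ h$ settles. It therefore takes the value $1$ at arbitrarily large times, whereas $y_0\le1-\tilde\theta$. \qed
\end{proof}

Theorem~2 of \cite{PP} is stated for initial functions on $[-1-\sigma,-\sigma]$, where $0<\sigma<\tilde\tau$. They vanish at $-\tilde\theta$ and $-\tilde\tau$, are positive between these points and negative elsewhere, and satisfy $\varphi(-\sigma)=-\sigma$. The proof above covers this version as well. Indeed, $x(t)=t$ on $[-\sigma,0]$ both before and after the perturbation near $-\tilde\theta$, so $x|_{[-1,0]}$ belongs to $S(\tilde\theta,\tilde\tau)$ and to $S(\theta,\tilde\tau)$, respectively.

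The multipliers $\pm i\sqrt{T_0}$ found in \cite{PP} can be read off from (\ref{map}): they are the eigenvalues of its linear part $(\theta,p)\mapsto((a+1)p,-t_0\theta)$.

\section{Conclusion}

For every $a>0$, the behavior of solutions of (\ref{eq}) with initial functions from $S(\theta,\tau)$ follows from two facts. A solution with at most one zero on a delay interval reaches the slow cycle (\ref{x0}). As long as this does not happen, the interspike intervals lie in $(0,1]$, and their deviation from $\tilde\theta$ is multiplied by $-T_0$ every two spikes. This can go on forever only for the cycle (\ref{y0}), which explains both why it is the only exception and why it is unstable.

\end{document}
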